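# Nearly Tight Lower Bounds for α-Divergences (0 < α < 1) Between Bosonic States With Given Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishiyama showed that, for $\alpha\in[-1,2]$, the $\alpha$-divergence between distributions on the line with given distinct means and given variances is minimized on two points. We study how far this principle extends to arbitrary states of $n$ bosonic modes with given means and covariance matrices. Let $L_*$ be the infimum of $-\log F$ under these constraints, where $F$ is the fidelity. We prove that the infimum over mixtures of two Gaussian states is at most $L_*+C\log(1+L_*)$, with $C$ independent of $n$ and of the moments. The logarithmic term is necessary for large $L_*$, and exact optimality already fails for one mode. As a consequence, a finite-dimensional formula gives the smallest Petz $\alpha$-divergence and Rényi divergence for $0<\alpha<1$, up to factors that depend only on $\alpha$. Unlike the classical infimum, this one can be positive for equal means, and we determine exactly when it vanishes.

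## I. Introduction

Lower bounds for divergences in terms of means and variances certify that two distributions differ, using quantities that are easy to measure. Tight bounds of this kind were found for the Kullback–Leibler divergence [3] and the Hellinger distance [2]. Nishiyama [1] proved that, for distinct means, two-point distributions always minimize the $\alpha$-divergence exactly when $\alpha\in[-1,2]$. He also showed that the infimum is zero for equal means. Salazar [4] extended the bound to quantum divergences with operator convex generators, given the mean and variance of one observable. Bounds from classical moment matrices were studied by Bach [5].

For a bosonic system, the natural data are the means and covariances of all positions and momenta. These observables do not commute, so the bound for one observable is no longer tight. For example, two differently squeezed vacua have equal means, but their moments determine them completely. Divergences between *Gaussian* states have closed formulas [6], [7]. Inequalities between the trace distance and differences of moments have been developed for learning theory; see [8] and the survey [9]. We know of no earlier matching upper and lower estimates for the smallest divergence between arbitrary states with given moments.

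We give such estimates, uniformly in the number of modes and with no assumption on higher moments. They show that two-point distributions have an approximate quantum counterpart, the mixtures of two Gaussian states. They also show that, up to constants, the Hellinger bound of [1], [2] misses exactly one term, which depends only on the covariances.

The main new tool is a dimension-free inequality for quadratic Hamiltonians (Lemma 4). Its proof is in the spirit of IMS localization [18], and its test function is a damped likelihood ratio, as in robust testing [13]. We also borrow Lieb's principle that Gaussian kernels have Gaussian maximizers [10], geometric means of pure covariance matrices [11], and beam-splitter symmetrization [12].

Section II fixes notation. Section III states the results, Section IV proves them, and Section V concludes. The lemmas are proved in the appendices.

## II. Preliminaries

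Throughout, $c$ and $C$ are positive universal constants, which may change from line to line. We do not compute them.

Let $R=(x_1,p_1,\dots,x_n,p_n)^T$ satisfy $[R_j,R_k]=i\Omega_{jk}$, and put $a_j=(x_j+ip_j)/\sqrt2$. All states have finite second moments, and $\langle K\rangle_\rho=\operatorname{Tr}\rho K$.

**Definition 1.** A state $\rho$ has mean $m=\langle R\rangle_\rho$ and covariance $V=\operatorname{Re}\langle(R-m)(R-m)^T\rangle_\rho$. Write $V^+=V+\frac i2\Omega$. The *moment matrix* of $\rho$ is
$$M(\rho)=\Big\langle \binom1R\binom1R^{T}\Big\rangle_\rho=\binom1m\binom1m^{T}+0\oplus V^+ .$$

A real symmetric $V$ is a covariance if and only if $V^+\ge0$. In that case there is a Gaussian state with covariance $V$ and any given mean. For $G\ge0$, the functional $\rho\mapsto\operatorname{Tr}GM(\rho)$ is the expectation of an operator $\sum_l k_l^\dagger k_l$ with each $k_l$ affine in $R$.

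**Definition 2.** The *fidelity* is $F(\rho_1,\rho_2)=\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1$, and $L=-\log F$. For $0<\alpha<1$, put $Q_\alpha=\operatorname{Tr}\rho_1^\alpha\rho_2^{1-\alpha}$. The Petz *$\alpha$-divergence* and *Rényi divergence* are
$$D_A^{(\alpha)}=\frac{1-Q_\alpha}{\alpha(1-\alpha)},\qquad D_R^{(\alpha)}=\frac{-\log Q_\alpha}{1-\alpha}.$$

The fidelity is the largest overlap of purifications [14]. It is multiplicative, and it does not decrease under channels or measurements. On positive trace-class operators, it is increasing and subadditive in each argument.

**Definition 3.** Fix means $m_1,m_2$ and covariances $V_1,V_2$, with moment matrices $M_1,M_2$. Let $\mathcal P$ be the set of pairs $(\rho_1,\rho_2)$ with these moments. Let $\mathcal P_2\subset\mathcal P$ consist of the pairs in which each state is a mixture of at most two Gaussian states. The two states need not share components. Put
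$$L_*=\inf_{\mathcal P}L,\qquad L_2=\inf_{\mathcal P_2}L.$$

We recall some facts about pure Gaussian states [15]. Their covariances form the closed set
$$\mathcal G=\{\Gamma>0:\ 4\Omega\Gamma\Omega^T=\Gamma^{-1}\},$$
and every covariance dominates an element of $\mathcal G$. Any $\Gamma_1,\Gamma_2\in\mathcal G$ take, in suitable canonical coordinates, the form
$$\Gamma_1=\tfrac12\bigoplus_j\operatorname{diag}(e^{-2r_j},e^{2r_j}),\qquad \Gamma_2=\tfrac12\bigoplus_j\operatorname{diag}(e^{2r_j},e^{-2r_j}).\tag{1}$$
The mean photon number of either centered state, counted from the other as vacuum, is
$$N(\Gamma_1,\Gamma_2)=\tfrac14\operatorname{Tr}\Gamma_1^{-1}\Gamma_2-\tfrac n2=\sum_j\sinh^22r_j .$$
By (1), $0\le\log\det(\Gamma_1+\Gamma_2)\le N(\Gamma_1,\Gamma_2)$. If the means of pure Gaussian states $\gamma_1,\gamma_2$ differ by $v$, then
$$-4\log|\langle\gamma_1,\gamma_2\rangle|=\log\det(\Gamma_1+\Gamma_2)+v^T(\Gamma_1+\Gamma_2)^{-1}v.\tag{2}$$

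The weighted geometric mean $\Gamma\#_t\Gamma'$ is jointly concave and at most $(1-t)\Gamma+t\Gamma'$. It commutes with congruence and inversion [16], so it preserves $\mathcal G$.

**Definition 4.** The *binary bound* is
$$B=\min\Big\{-\log\big(\sqrt{\lambda_1\lambda_2}\,|\langle\gamma_1,\gamma_2\rangle|\big):\ \gamma_i\text{ pure Gaussian},\ \lambda_i>0,\ \lambda_iM(\gamma_i)\le M_i\Big\}.$$
The *mean term* and the *covariance term* are
$$\beta=(m_1-m_2)^T(V_1+V_2)^{-1}(m_1-m_2),$$
$$\Delta=\min\big\{\eta+N(\Gamma_1,\Gamma_2):\ \eta\in[0,1],\ \Gamma_i\in\mathcal G,\ (1-\eta)\Gamma_i^+\le V_i^+\big\}.$$

Both minimizations are finite-dimensional, with $B<\infty$ and $\Delta\le1$. When $\lambda_i$ or $1-\eta$ stays away from zero, the constraints confine the Gaussian parameters to a compact set. Hence both minima are attained, and both are lower semicontinuous in the moments.

## III. Main results

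**Theorem 1.**

(a) For every $n$ and all means and covariances,
$$L_*\le L_2\le B\le L_*+C\log(1+L_*).$$

(b) There is a sequence of moments, with $n\to\infty$, for which $L_*\to\infty$ and
$$L_2\ge L_*+\log L_*-7.$$

(c) For $n=1$, there are moments for which $L_2>L_*$.

*Proof.* See Section IV. ∎

Thus $B$ is always within a universal factor of $L_*$, and $B/L_*\to1$ as $L_*\to\infty$, uniformly in $n$. For the Bures form $1-F$ of the squared Hellinger distance, the means and covariances contribute separately.

**Theorem 2.** For every $n$ and all means and covariances,
$$c\min\{1,\beta+\Delta\}\le\inf_{\mathcal P}(1-F)\le\inf_{\mathcal P_2}(1-F)\le3\min\{1,\beta+\Delta\}.$$
The infima vanish if and only if $m_1=m_2$ and some $\Gamma\in\mathcal G$ satisfies both $\Gamma\le V_1$ and $\Gamma\le V_2$.

*Proof.* See Section IV. ∎

The classical bound detects $\beta$. The term $\Delta$ is the improvement forced by the uncertainty principle.

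**Corollary 1.** For $0<\alpha<1$,
$$c\min\{1,\beta+\Delta\}\le\inf_{\mathcal P}D_A^{(\alpha)}\le\inf_{\mathcal P_2}D_A^{(\alpha)}\le\frac{6\min\{1,\beta+\Delta\}}{\alpha(1-\alpha)},$$
$$c\,\alpha B\le\inf_{\mathcal P}D_R^{(\alpha)}\le\inf_{\mathcal P_2}D_R^{(\alpha)}\le\frac{2B}{1-\alpha}.$$

*Proof.* Hölder's inequality for Schatten norms gives $F^2\le Q_\alpha$. The function $-\log Q_\alpha$ is nonnegative and concave in $\alpha$, and $Q_{1/2}\le F$. Therefore
$$F^2\le Q_\alpha\le F^{2\min\{\alpha,1-\alpha\}}.$$
Now apply Theorems 1(a) and 2, using $1-F^\kappa\ge\kappa(1-F)$ for $0\le\kappa\le1$. ∎

No upper bound of this type holds for $\alpha\notin(0,1)$. If $V_1\ne V_2$ both lie in $\mathcal G$, then $\mathcal P$ is a single pair of distinct pure states. Its divergences of those orders are infinite, although $B$ is finite.

The next example shows that both parts of $\Delta$ matter.

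**Corollary 2.** Let $m_1=m_2$ and $0<\tau<r\le1$. Let $V_1$ and $V_2$ consist of $n$ diagonal blocks $\frac12e^{2\tau}\operatorname{diag}(e^{-2r},e^{2r})$ and $\frac12e^{2\tau}\operatorname{diag}(e^{2r},e^{-2r})$, respectively. Then, up to universal factors,
$$\inf_{\mathcal P}(1-F)\asymp\min\Big\{n(r-\tau)^2,\ \frac{r(r-\tau)}{r^2+\tau}\Big\}.$$

*Proof.* We first show that $\Delta$ has a minimizer of the form (1), in the given coordinates, with all $r_j$ equal to some $s$. This is clear if $\Delta=1$. Otherwise, fix an optimal $\eta<1$.

The optimal pairs form a compact set. This set is geodesically convex, because the constraints are preserved by $\#_t$ and $\operatorname{Tr}\Gamma_1^{-1}\Gamma_2$ is a positive combination of exponentials along geodesics. It is invariant under orthogonal mixing of the modes, under $p\mapsto-p$, and under exchanging the two states together with $x\leftrightarrow p$. Positive definite matrices form a nonpositively curved space [16]. The circumcenter of the set is therefore an invariant minimizer, and it has the claimed form.

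A $2\times2$ determinant now gives
$$\Delta=\min_s\{\eta(r-s)+n\sinh^22s\},\qquad \eta(u)=\frac{(\cosh2u-\cosh2\tau)_+}{\cosh2u-e^{-2\tau}}.$$
The function $\eta$ is nondecreasing in $|u|$, and $\eta(u)\asymp(u^2-\tau^2)/(u^2+\tau)$ on $[\tau,1]$. The choices $s=0$ and $s=r-\tau$ give the upper estimate. The cases $s\ge(r-\tau)/2$ and $s<(r-\tau)/2$ give the lower estimate. Theorem 2 completes the proof. ∎

## IV. Proofs of main results

**Lemma 1.** Every pair in $\mathcal P$ satisfies $\Delta\le C(1-F)$.

*Proof.* See Appendix A. ∎

**Lemma 2.** $1-e^{-B}\le3(\beta+\Delta)$.

*Proof.* See Appendix B. ∎

**Lemma 3.** Every pair in $\mathcal P$ satisfies $B\le L+6\log(1+L)+C$.

*Proof.* See Appendix C. ∎

In proving Lemmas 1 and 3, we may assume $V_i^+>0$, and hence $M_i>0$. Indeed, a random Gaussian displacement replaces $V_i$ by $V_i+\varepsilon I$ without decreasing $F$. Lower semicontinuity then lets $\varepsilon\to0$.

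### A. Proof of Theorem 2

We first show that
$$L_2\le B.\tag{3}$$
Take feasible $\gamma_i,\lambda_i$ in Definition 4. Decreasing $\lambda_i$ by an arbitrarily small amount, assume $\lambda_i<1$. The matrix $(M_i-\lambda_iM(\gamma_i))/(1-\lambda_i)$ is positive semidefinite, has corner entry $1$, and has imaginary part $0\oplus\Omega/2$. It is therefore the moment matrix of a Gaussian state $\tau_i$. The states
$$\rho_i=\lambda_i|\gamma_i\rangle\langle\gamma_i|+(1-\lambda_i)\tau_i$$
form a pair in $\mathcal P_2$ with $F\ge\sqrt{\lambda_1\lambda_2}\,|\langle\gamma_1,\gamma_2\rangle|$. This proves (3), and Lemma 2 gives the upper bound.

For the lower bound, we use [1, Theorem 2] at $\alpha=1/2$. It states that distributions on the line with mean difference $a\neq0$ and standard deviations $\sigma_1,\sigma_2>0$ satisfy
$$\int\sqrt{dP_1\,dP_2}\le\Big(1+\frac{a^2}{(\sigma_1+\sigma_2)^2}\Big)^{-1/2}.$$
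If $\beta>0$, measure $y^TR$ with $y=(V_1+V_2)^{-1}(m_1-m_2)$. Then $a=\sigma_1^2+\sigma_2^2=\beta$. Hence $F^2\le2/(2+\beta)$, so $\min\{1,\beta\}\le6(1-F)$. Together with Lemma 1, this gives
$$\min\{1,\beta+\Delta\}\le C(1-F).\tag{4}$$

Finally, $\Delta=0$ holds exactly when $\eta=0$ and $\Gamma_1=\Gamma_2$ is feasible. This gives the last assertion. ∎

### B. Proof of Theorem 1

*Proof of (a).* By (3), only the last inequality remains. Take any pair in $\mathcal P$. Lemma 2 and (4) give $1-e^{-B}\le C_1L$, with $C_1$ universal. If $L\le1/(2C_1)$, then $B\le2C_1L\le C\log(1+L)$. Otherwise, Lemma 3 gives $B\le L+C\log(1+L)$. Now take the infimum over $\mathcal P$. ∎

*Proof of (b).* Index $n=2k+1$ modes by $j=-k,\dots,k$. Put
$$P_j=\varepsilon2^j,\qquad Q_j=\varepsilon2^{-j},\qquad \varepsilon^{-1}=\sum_j2^j.$$
Let $\zeta_j$ be the vacuum displaced by $D$ along $x_j$, where $n/(2D^2)\le\varepsilon2^{-k}$. Prescribe the moments of
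$$\rho_1=\sum_jP_j\zeta_j,\qquad \rho_2=\sum_jQ_j\zeta_j.$$
Their fidelity is at least $\sum_j\sqrt{P_jQ_j}=n\varepsilon$. Thus $L_*\le-\log(n\varepsilon)\le n$.

Let $\tau_i$ be Gaussian states with $\lambda_iM(\tau_i)\le M_i$ and $\lambda_i>0$. Put $S=\{j:P_j/\lambda_1\le Q_j/\lambda_2\}$. Let $\ell=\sum_{j\in S}x_j/D$, except that $\ell=1$ if $S$ contains every index. The choice of $D$ gives
$$\langle\ell^2\rangle_{\rho_1}\le2\sum_{j\in S}P_j,\qquad\langle(1-\ell)^2\rangle_{\rho_2}\le2\sum_{j\notin S}Q_j.$$
Summing two geometric series,
$$s:=\langle\ell^2\rangle_{\tau_1}+\langle(1-\ell)^2\rangle_{\tau_2}\le2\sum_j\min\Big\{\frac{P_j}{\lambda_1},\frac{Q_j}{\lambda_2}\Big\}\le\frac{8\varepsilon}{\sqrt{\lambda_1\lambda_2}}.$$

If $s\le1/8$, the two Gaussian laws of $\ell$ have means at least $1/2$ apart, and their variances sum to at most $s$. Then $F(\tau_1,\tau_2)\le e^{-1/(16s)}\le16s$. If $s>1/8$, the bound $F(\tau_1,\tau_2)\le16s$ is trivial. Hence
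$$\sqrt{\lambda_1\lambda_2}\,F(\tau_1,\tau_2)\le128\varepsilon.$$
By subadditivity, every pair in $\mathcal P_2$ has $F\le512\varepsilon$. So $L_2-L_*\ge\log(n/512)\ge\log L_*-7$. Since $L_2\to\infty$, part (a) gives $L_*\to\infty$. ∎

*Proof of (c).* Consider the Rabi Hamiltonian
$$\begin{pmatrix}a^\dagger a+x&-1\\-1&a^\dagger a-x\end{pmatrix}$$
on $L^2(\mathbb R)\oplus L^2(\mathbb R)$. It has compact resolvent and a positivity improving semigroup. Its ground state is therefore unique and positive. By symmetry, the ground state is $(\psi_1,\psi_2)/\sqrt2$, where the $\psi_i$ are unit vectors and $\psi_2(x)=\psi_1(-x)$. Let $E_0$ be its energy, and prescribe the moments of $\psi_1,\psi_2$.

Suppose $L_2=L_*$. States with bounded energy form a compact set in trace norm, so a minimizing sequence in $\mathcal P_2$ has a limit point $(\rho_1,\rho_2)$. These states have nonnegative Wigner functions, and $F(\rho_1,\rho_2)\ge\langle\psi_1,\psi_2\rangle$.

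Take purifications $\Psi_1,\Psi_2$ with overlap $F(\rho_1,\rho_2)$. By lower semicontinuity, the energy of $(\Psi_1,\Psi_2)/\sqrt2$ is
$$\tfrac12\langle a^\dagger a+x\rangle_{\rho_1}+\tfrac12\langle a^\dagger a-x\rangle_{\rho_2}-F(\rho_1,\rho_2)\le E_0.$$
Uniqueness of the ground state forces $\rho_1=|\psi_1\rangle\langle\psi_1|$. By Hudson's theorem [17], a pure state with nonnegative Wigner function is Gaussian. Hence $\psi_2/\psi_1=e^{bx}$ for some $b$.

The equation $(a^\dagger a+x-E_0)\psi_1=\psi_2$ makes this ratio a polynomial. So $b=0$ and $\psi_1$ is even. The odd part of the same equation is then $x\psi_1=0$, a contradiction. ∎

## V. Conclusion

For bosonic states with given means and covariances, mixtures of two Gaussian states minimize $-\log F$ up to an error $C\log(1+L_*)$. This order is optimal for large $L_*$. For $0<\alpha<1$, the smallest Petz $\alpha$-divergence is comparable to $\min\{1,\beta+\Delta\}$, with constants independent of the number of modes. We have not determined the best constant when $L_*$ is small. The corresponding problems for the relative entropy and the trace distance are also not settled here.

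## Appendix A. Proof of Lemma 1

We use the Bargmann representation. A vector is a holomorphic function $f\in L^2(\mathbb C^n,\mu)$, where $d\mu=\pi^{-n}e^{-|z|^2}dz$. The operators act by $a_jf=\partial_jf$ and $a_j^\dagger f=z_jf$. The measure $|f|^2d\mu$ is the outcome distribution of the heterodyne measurement.

For $r\in\mathbb R^n$, put
$$c_j=a_j\cosh r_j+a_j^\dagger\sinh r_j,\qquad W_r(z)=\sum_j\sinh4r_j\cosh2r_j\operatorname{Re}z_j^2.$$
Write $\mathbf c$ and $\mathbf c^\dagger$ for the columns $(c_j)$ and $(c_j^\dagger)$, and let $\varphi(y)=y+\sqrt{1+y^2}$.

**Lemma 4.** There is a universal $\Lambda$ with the following property. Suppose $\sum_j\sinh^22r_j\le1$. Let $K=\sum_lk_l^\dagger k_l$, where $k=A\mathbf c+H\mathbf c^\dagger$ for complex matrices $A,H$. Assume that
$$E:=\operatorname{Tr}H^*H\le2,\qquad A^*H+(A^*H)^T=\operatorname{diag}(\sinh4r_j).$$
Then every state $\rho$, with heterodyne distribution $P$, satisfies
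$$\langle K\rangle_\rho-E\ge\Lambda\Big(\int\varphi(W_r/\Lambda)\,dP-1\Big)+\tfrac34|r|^2.$$

*Proof.* Both sides are affine in $\rho$. On unit vectors, they are continuous in the form norm of the number operator. It therefore suffices to treat a normalized polynomial $f$. All integrals below are against $\mu$, and the constants $C$ do not depend on $\Lambda\ge1$.

Extend the operators by $a_j=\partial_j$ and $a_j^\dagger=z_j-\bar\partial_j$ to smooth functions with polynomially bounded derivatives. They remain mutually adjoint and satisfy the canonical relations. If $\ell$ is a linear combination of them and $g$ is such a function, then $[\ell,g]$ is multiplication by a first derivative of $g$. Moreover,
$$\int g\big(|\ell f|^2-|\ell^\dagger f|^2\big)=[\ell^\dagger,\ell]\int g|f|^2+\int\bar f\big([\ell^\dagger,g]\,\ell f-[\ell,g]\,\ell^\dagger f\big).\tag{5}$$

Define the functions
$$y=W_r/\Lambda,\qquad t=\frac{-y}{\sqrt{1+y^2}},\qquad u=1-t^2,\qquad w=1-t,$$
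$$S=\sum_jr_j^2\big(|\partial_jf|^2+|z_jf|^2\big).$$
We have $|r|\le1/2$, $|dt/dy|\le u$ and $|\partial_jW_r|\le C|r_jz_j|$. Hence
$$|\nabla t|\,|f|\le C\Lambda^{-1}u\sqrt S,\qquad u\le2w.\tag{6}$$

Put $X=A\mathbf cf$ and $Y=H\mathbf c^\dagger f$, so that $\langle K\rangle=\int|X+Y|^2$. Since $(1-u/2)(1-u^2)\ge t^2$, we have the pointwise bound
$$|X+Y|^2\ge\tfrac u2|X|^2+u^2|Y|^2+2w\operatorname{Re}X^*Y.\tag{7}$$
We estimate the integrals of the last two terms.

*Step 1: the term $u^2|Y|^2$.* Apply (5) with $g=u^3$ to each component of $H\mathbf c^\dagger$, and sum. The commutators $[\ell^\dagger,\ell]$ sum to $E$. Put $\tilde Y=\bar H\mathbf cf$. We have $\|H\|\le\sqrt2$ and $|\nabla g|=6u^2|t||\nabla t|$. By (6), the last integrand in (5), after summation, has modulus at most
$$C\Lambda^{-1}|t|u^3\sqrt S\,(|Y|+|\tilde Y|)\le t^2u^2|Y|^2+u^3|\tilde Y|^2+C\Lambda^{-1}wS.$$
Using $u^3+t^2u^2=u^2$ and $u^3\ge1-3t^2$, we obtain
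$$\int u^2|Y|^2\ge E-6\int t^2|f|^2-\frac C\Lambda\int wS.\tag{8}$$

*Step 2: the antisymmetric part of the cross term.* Write $A^*H=D+T$, where $D=\frac12\operatorname{diag}(\sinh4r_j)$ and $T^T=-T$. Then
$$\int wX^*Y=\sum_{j,k}(D+T)_{jk}I_{jk},\qquad I_{jk}=\int w\,\overline{c_jf}\,c_k^\dagger f.$$
With $g_j=[c_j^\dagger,w]$, we have
$$I_{jk}=\langle f,wc_j^\dagger c_k^\dagger f\rangle-\langle f,[c_k^\dagger,g_j]f\rangle+\langle c_kf,g_jf\rangle.$$
The first two terms are symmetric in $j,k$, so they vanish when summed against $T$. Also $T^*\mathbf cf=H^*X-D\mathbf cf$, whose norm is at most $C(|X|+\sqrt S)$. By antisymmetry and (6),
$$2\Big|\sum_{j,k}T_{jk}I_{jk}\Big|\le C\int|T^*\mathbf cf|\,|\nabla t|\,|f|\le\int\frac u2|X|^2+\frac C\Lambda\int wS.\tag{9}$$

*Step 3: the diagonal part.* Direct expansion gives
$$2\operatorname{Re}\big(\overline{c_jf}\,c_j^\dagger f\big)=2\cosh2r_j\operatorname{Re}\big(\overline{\partial_jf}\,z_jf\big)+\sinh2r_j\big(|\partial_jf|^2+|z_jf|^2\big).$$
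Integration by parts gives
$$\int w\,\overline{\partial_jf}\,z_jf=\int\big(wz_j^2-z_j\bar\partial_jw\big)|f|^2.$$
Since $D_{jj}\sinh2r_j\ge4r_j^2$, (6) yields
$$2\operatorname{Re}\sum_jD_{jj}I_{jj}\ge\int wW_r|f|^2+\Big(4-\frac C\Lambda\Big)\int wS.\tag{10}$$

*Step 4: the remaining positive term.* Apply (5) with $g=w$ and $\ell=a_j^\dagger$, multiply by $r_j^2$, and sum. By (6),
$$|r|^2\int w|f|^2\le\Big(1+\frac C\Lambda\Big)\int wS.\tag{11}$$

For a sufficiently large universal $\Lambda\ge14$, (7)–(11) give
$$\langle K\rangle-E\ge\int\big(wW_r-6t^2+|r|^2w\big)|f|^2.$$
Now $w+t^2\ge3/4$, so $|r|^2w\ge\frac34|r|^2-t^2$. Also
$$wW_r=\Lambda\big(\varphi(y)-\sqrt u\big)\ge\Lambda\big(\varphi(y)-1+t^2/2\big).$$
The total coefficient of $t^2$ is $\Lambda/2-7\ge0$, and the lemma follows. ∎

*Proof of Lemma 1.* Take two copies of $\rho_i$ and keep the modes $(R^{(1)}-R^{(2)})/\sqrt2$. The resulting states have mean zero, covariances $V_i$, and fidelity at least $F^2$. Since $1-F^2\le2(1-F)$, we may assume that the means are zero.

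Fix $\varepsilon>0$. For $\Gamma\in\mathcal G$, define
$$X_i(\Gamma)=(V_i^+)^{-1/2}\Gamma^+(V_i^+)^{-1/2},\qquad h_i(\Gamma)=\varepsilon\log\big(1+\operatorname{Tr}e^{(X_i(\Gamma)-I)/\varepsilon}\big).$$
Then $h_i\ge0$ and $\Gamma^+\le(1+h_i(\Gamma))V_i^+$. In particular, $h_i$ has compact sublevel sets. For $s>0$, let
$$J(s)=\min_{\Gamma_1,\Gamma_2\in\mathcal G}\big\{sh_1(\Gamma_1)+sh_2(\Gamma_2)+N(\Gamma_1,\Gamma_2)\big\}.$$

The function $J$ is concave, hence continuous, and $J(0+)=0$. Take $s=1$ if $J(1)\le1$. Otherwise, choose $s<1$ with $J(s)=1$. Let $\Gamma_1,\Gamma_2$ be a minimizer, and let $\gamma_1,\gamma_2$ be the corresponding centered pure states. In both cases,
$$\Delta\le J(s)\le1.\tag{12}$$
In the first case, this holds because $\eta=h_1(\Gamma_1)+h_2(\Gamma_2)$ is feasible. In the second, it holds because $\Delta\le1$.

At the minimizer, the gradient of $h_i$ with respect to $X_i$ is
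$$G_i=\frac{e^{(X_i-I)/\varepsilon}}{1+\operatorname{Tr}e^{(X_i-I)/\varepsilon}}\ge0,\qquad\operatorname{Tr}G_i\le1.$$
Let $K_i$ be the quadratic operator whose expectation in any state is
$$s\operatorname{Tr}\big[G_i(V_i^+)^{-1/2}\langle RR^T\rangle(V_i^+)^{-1/2}\big].$$
It is a sum of terms $k^\dagger k$ with $k$ linear in $R$. Put $E_i=\langle K_i\rangle_{\gamma_i}$. Then $E_i\le s(1+h_i)\le2$.

The difference $h_i-\operatorname{Tr}G_i(X_i-I)$ is $\varepsilon$ times the entropy of a distribution on $2n+1$ points. Therefore
$$E_i-\langle K_i\rangle_{\rho_i}=s\operatorname{Tr}G_i(X_i-I)\ge sh_i-\varepsilon\log(2n+1).\tag{13}$$

Choose coordinates as in (1). The operators $c_j$ annihilate $\gamma_1$, and the operators $c_j'=c_j\cosh2r_j-c_j^\dagger\sinh2r_j$ annihilate $\gamma_2$. By minimality, $\gamma_1$ is a critical point of the expectation of
$$K_1+\sum_jc_j'^\dagger c_j'$$
among centered pure Gaussian states. Differentiating along all squeezings shows that this operator has no terms $c_j^\dagger c_k^\dagger$. Hence the part of $K_1$ of that type is $\frac12\sum_j\sinh4r_j\,(c_j^\dagger)^2$.

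By (12), $\sum_j\sinh^22r_j\le1$. Thus Lemma 4 applies to $K_1$ with $r$ and $E=E_1$. Symmetrically, it applies to $K_2$ with $-r$ and $E=E_2$. Both applications use the same heterodyne measurement.

Now $W_{-r}=-W_r$ and $\varphi(-y)=1/\varphi(y)$. The inequality of arithmetic and geometric means gives
$$\int\varphi(W_r/\Lambda)\,dP_1+\int\varphi(-W_r/\Lambda)\,dP_2\ge2\int\sqrt{dP_1\,dP_2}\ge2F.$$
Adding the two instances of Lemma 4 and using (13), we obtain
$$s(h_1+h_2)+\tfrac32|r|^2\le2\Lambda(1-F)+2\varepsilon\log(2n+1).$$
Since $N(\Gamma_1,\Gamma_2)\le6|r|^2$, (12) yields
$$\Delta\le8\Lambda(1-F)+8\varepsilon\log(2n+1).$$
Let $\varepsilon\to0$. ∎

## Appendix B. Proof of Lemma 2

Let $\eta_0,\Gamma_1,\Gamma_2$ attain $\Delta$. The claim is trivial if $\eta_0+\beta\ge1/2$. Otherwise, take $\eta\in(\eta_0+\beta,1/2)$ and put $\lambda=1-2\eta$.

Write $V_i=(1-\eta)\Gamma_i+\eta U_i$. Then $U_i^+\ge0$, so $U_i\ge\Gamma_i'$ for some $\Gamma_i'\in\mathcal G$. Put
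$$G_i=\Gamma_i\#_{1/2}\Gamma_i'\in\mathcal G,\qquad T_i=\eta(U_i+\Gamma_i-2G_i)\ge0.$$
Apply the inequality $Z^2\le2(Z-I)^2+2I$ to $Z=(\Gamma_i^{-1/2}\Gamma_i'\Gamma_i^{-1/2})^{1/2}$. It gives $\eta U_i\le2T_i+2\eta\Gamma_i$. Consequently,
$$V_i\le2(\Gamma_i+T_i),\qquad V_i^+-\lambda\Gamma_i^+=T_i+2\eta G_i^+\ge T_i.\tag{14}$$

Let $y=(V_1+V_2)^{-1}(m_1-m_2)$, $d_1=V_1y$ and $d_2=-V_2y$. Then $m_1-d_1=m_2-d_2$. Put $w_i=(\Gamma_i+T_i)^{-1}d_i$. By (14),
$$\sum_iw_i^T(\Gamma_i+T_i)w_i\le2\sum_id_i^TV_i^{-1}d_i=2\beta.\tag{15}$$

Let $\gamma_i$ have covariance $\Gamma_i$ and mean $m_i-T_iw_i$. The Schur complement of the corner entry in $M_i-\lambda M(\gamma_i)$ is
$$V_i^+-\lambda\Gamma_i^+-\frac{\lambda}{2\eta}T_iw_iw_i^TT_i.$$
By Cauchy–Schwarz and (15), $T_iw_iw_i^TT_i\le2\beta T_i$. Since $\beta<\eta$, (14) shows that the Schur complement is positive semidefinite. So $\lambda M(\gamma_i)\le M_i$.

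The means of $\gamma_1,\gamma_2$ differ by $v=\Gamma_1w_1-\Gamma_2w_2$, and
$$v^T(\Gamma_1+\Gamma_2)^{-1}v\le\sum_iw_i^T\Gamma_iw_i\le2\beta.$$
By (2),
$$e^{-B}\ge(1-2\eta)\exp\big(-\tfrac14N(\Gamma_1,\Gamma_2)-\tfrac12\beta\big).$$
Letting $\eta\downarrow\eta_0+\beta$ gives $1-e^{-B}\le2\eta_0+\frac14N(\Gamma_1,\Gamma_2)+\frac52\beta\le3(\beta+\Delta)$. ∎

## Appendix C. Proof of Lemma 3

Call two pure Gaussian states a *$\theta$-pair* if their overlap has modulus at least $\theta>0$. We first show that an average of $\theta$-pairs can be replaced by a single one.

**Lemma 5.** Let $(\gamma_1^s,\gamma_2^s)$ be finitely many $\theta$-pairs, with probability weights $\pi_s$. Then there is a $\theta$-pair $(\gamma_1,\gamma_2)$ with
$$M(\gamma_i)\le\big(1+4\log(1/\theta)\big)\sum_s\pi_sM(\gamma_i^s),\qquad i=1,2.$$

*Proof.* Let $z_i$ be the average of the means of the $\gamma_i^s$, and let $U_i$ be the average of their covariances $\Gamma_i^s$. Take weighted geometric means successively, with the same weights for $i=1,2$. This gives $\Gamma_i\in\mathcal G$ with $T_i:=U_i-\Gamma_i\ge0$. Joint concavity and the identity $\det(A\#_tA')=(\det A)^{1-t}(\det A')^t$ also give
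$$\log\det(\Gamma_1+\Gamma_2)\le\sum_s\pi_s\log\det(\Gamma_1^s+\Gamma_2^s).$$

Put $y=(U_1+U_2)^{-1}(z_1-z_2)$ and $b=y^T(U_1+U_2)y$. The map $(v,U)\mapsto v^TU^{-1}v$ is jointly convex, so (2) implies
$$\log\det(\Gamma_1+\Gamma_2)+b\le4\log(1/\theta).$$
In particular, $b\le4\log(1/\theta)$.

Give $\gamma_i$ the covariance $\Gamma_i$, and choose the means $z_1'=z_1-T_1y$ and $z_2'=z_2+T_2y$. Their difference is $(\Gamma_1+\Gamma_2)y$, and $y^T(\Gamma_1+\Gamma_2)y\le b$. By (2), this is a $\theta$-pair.

Since $y^TT_iy\le b$, Cauchy–Schwarz gives
$$\binom1{z_i'}\binom1{z_i'}^{T}\le(1+b)\Big[\binom1{z_i}\binom1{z_i}^{T}+0\oplus T_i\Big].$$
Add $0\oplus\Gamma_i^+\ge0$ to both sides, and use
$$\binom1{z_i}\binom1{z_i}^{T}+0\oplus U_i^+\le\sum_s\pi_sM(\gamma_i^s).$$
This proves the lemma. ∎

*Proof of Lemma 3.* We may assume $F>0$. For $0\le k,l<q$, put
$$q=\lceil\log_2(4/F)\rceil+1,\qquad\kappa=\log\frac{16q^2}{F},\qquad\theta_{kl}=\frac{2^{k+l}F}{16q^2}.$$
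Write $X_i(\tau)=M_i^{-1/2}M(\tau)M_i^{-1/2}$.

*Step 1: one pair of Hamiltonians.* Let $G_i>0$ with $\operatorname{Tr}G_i\le1$. We claim that, for some $k,l$, there is a $\theta_{kl}$-pair with
$$4^{-k}\operatorname{Tr}G_1X_1(\gamma_1)+4^{-l}\operatorname{Tr}G_2X_2(\gamma_2)\le8\kappa.\tag{16}$$

Define $K_i\ge0$ by $\langle K_i\rangle_\tau=\operatorname{Tr}G_iX_i(\tau)$. Its quadratic part is positive definite, and $\langle K_i\rangle_{\rho_i}\le1$. Let $\Pi_{i,0}$ be its spectral projection on $[0,1]$. For $k\ge1$, let $\Pi_{i,k}$ be its spectral projection on $(4^{k-1},4^k]$.

Take purifications $\psi_i$ with overlap $F$. Markov's inequality gives $\|\Pi_{i,k}\psi_i\|\le2^{1-k}$. It also shows that the part of $\psi_i$ above $4^{q-1}$ has norm at most $F/4$. Hence
$$F/2\le\sum_{k,l<q}2^{2-k-l}\|\Pi_{1,k}\Pi_{2,l}\|.$$
So $\|\Pi_{1,k}\Pi_{2,l}\|\ge2\theta_{kl}$ for some $k,l$. For these indices, put $A_1=e^{-4^{-k-1}K_1}$ and $A_2=e^{-4^{-l-1}K_2}$. Then
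$$\|A_1A_2\|\ge e^{-1/2}\|\Pi_{1,k}\Pi_{2,l}\|\ge\theta_{kl}.$$

By Mehler's formula, the $A_i$ have Gaussian kernels, so they map Gaussian vectors to Gaussian vectors. The positive trace-class operator $A_1A_2^2A_1$ is a multiple of a Gaussian state. By Williamson's normal form, it has a Gaussian unit eigenvector $g_1$ for its largest eigenvalue (compare [10]). Let $g_2$ be the normalization of $A_2A_1g_1$. Then
$$\langle A_1g_1,A_2g_2\rangle=\|A_1A_2\|,\qquad \theta_{kl}\le\|A_ig_i\|\le1.$$
The vectors $\gamma_i=A_ig_i/\|A_ig_i\|$ therefore form a $\theta_{kl}$-pair. Jensen's inequality gives
$$\exp\big(2\cdot4^{-k-1}\langle K_1\rangle_{\gamma_1}\big)\le\|A_1^{-1}\gamma_1\|^2\le\theta_{kl}^{-2}\le e^{2\kappa}.$$
The same holds for $K_2$ with $l$ in place of $k$. This proves (16).

*Step 2: all Hamiltonians at once.* Put $\Theta=17q^2\kappa$. Let $\mathcal H_{kl}$ be the convex hull of the points $\big(4^{-k}X_1(\gamma_1),4^{-l}X_2(\gamma_2)\big)$, taken over all $\theta_{kl}$-pairs. We claim that some $\mathcal H_{kl}$ meets the open convex set
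$$\{(Y_1,Y_2):Y_1<\Theta I,\ Y_2<\Theta I\}.$$

Suppose not. Separation gives $G_i^{kl}\ge0$ with $\operatorname{Tr}G_1^{kl}+\operatorname{Tr}G_2^{kl}=1$ and
$$\operatorname{Tr}G_1^{kl}Y_1+\operatorname{Tr}G_2^{kl}Y_2\ge\Theta\quad\text{on }\mathcal H_{kl}.$$
If a hull is empty, any normalized choice will do. Apply Step 1 to
$$G_i=\frac1{2q^2}\sum_{k,l}G_i^{kl}+\frac{I}{2(2n+1)}.$$
Since $G_i^{kl}\le2q^2G_i$, (16) gives $\Theta\le16q^2\kappa$, a contradiction.

*Step 3: a single pair.* Apply Lemma 5 to the convex combination found in Step 2. Since $1+4\log(1/\theta_{kl})\le5\kappa$, it gives a $\theta_{kl}$-pair that is feasible in Definition 4 with
$$\lambda_1=\frac{4^{-k}}{5\kappa\Theta},\qquad\lambda_2=\frac{4^{-l}}{5\kappa\Theta}.$$
Therefore
$$e^{-B}\ge\sqrt{\lambda_1\lambda_2}\,\theta_{kl}=\frac{F}{1360\,q^4\kappa^2}.$$
Both $q$ and $\kappa$ are at most $C(1+L)$, and the lemma follows. ∎
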